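# A fourth-order barrier for manifold learning in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamm, Moosmüller, Schmitzer and Thorpe showed that the intrinsic metric $W_\Lambda$ of a submanifold $\Lambda$ of Wasserstein space can be learned from pairwise Wasserstein distances between samples. We determine how accurately this can be done. For $C^\infty$ submanifolds over a domain of dimension $d\ge2$, and for $h$-dense samples, the optimal worst-case error has exact order $h^4$. In contrast, the error is $O(h^p)$ for every $p$ when $d=1$, and in every dimension when the sampled measures themselves are available. So, unlike in Euclidean space, the distance matrix loses information that no amount of smoothness restores. The lower bound comes from two submanifolds with the same velocity fields and exactly the same distance matrix, built from an explicitly solvable transport problem on a polygon. A polynomial barrier persists for independent random samples.

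## 1. Introduction

### 1.1. Motivation

**Submanifolds of Wasserstein space.** Hamm, Moosmüller, Schmitzer and Thorpe [11] model a family of probability measures as the image $\Lambda$ of an $m$-dimensional parameter manifold, with mass moving along gradient vector fields as the parameter varies. Shortest paths inside $\Lambda$ define a metric $W_\Lambda$. They recover this metric from the ambient distances $W(\lambda_i,\lambda_j)$ between $N$ random samples, using a neighborhood graph of radius $\varepsilon_N$. For $m\ge3$ their error bound is $C(h/\varepsilon_N+\varepsilon_N)$, where $h=(\log N/N)^{1/m}$ is the resolution of the sample. This is at best of order $\sqrt h$.

Their outlook suggests that methods which exploit the Riemannian structure, such as diffusion maps, should be more efficient. Like Wassmap [10], such methods see the data only through the distance matrix. We ask how much any method of this kind can gain.

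**Metric learning in Euclidean space.** For $C^2$ submanifolds of $\mathbb R^D$ and $h$-dense samples, Arias-Castro and Chau [3] proved that the optimal error for intrinsic distances is of order $h^2$. For $C^k$ submanifolds, Sober, Ravier and Daubechies [15] obtain $O(h^{k-1})$, and Aamari, Berenfeld and Levrard [1] obtain $O((\log N/N)^{k/m})$ from random samples. A Euclidean point cloud is determined up to isometry by its distance matrix. Hence all these rates are attainable from distances alone, and they improve without limit as $k$ grows.

**Flows and optimal maps.** For $d\geq2$, the flow of a time-dependent gradient field is in general not an optimal transport map. Abdelgalil and Georgiou [2] study this holonomy for linear flows. At time $t$ the two maps differ by $O(t^3)$; see [17, Section 5], and [4] for related estimates in the Gaussian case. We show that this small discrepancy limits what can be learned from Wasserstein distances. We know of no earlier obstruction of this type.

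### 1.2. Outline and contribution

Section 2 introduces the $C^\infty$ version of the model in [11] and states the results. The optimal worst-case error in $W_\Lambda$ on an $h$-dense sample is as follows, for every closed connected parameter manifold.

| Data | $d=1$ | $d\ge2$ |
|---|---|---|
| the measures $\lambda_i$ | $O(h^p)$ for all $p$ | $O(h^p)$ for all $p$ |
| the distances $W(\lambda_i,\lambda_j)$ | $O(h^p)$ for all $p$ | exact order $h^4$ |

Section 3 proves the upper bounds. The main contribution is the lower bound, which occupies Sections 4 and 5.

Its mechanism is as follows. Over a time $\tau$, particles drift from their optimal positions by an amount $\alpha\approx\tau^3$. Optimal transport saves cost by rematching them, and the saving depends on the fine structure of the measure. We design two measures whose savings differ by exactly $\varepsilon|\alpha|^{2/3}$ whenever $|\alpha|\ge h^3$. Since $(\tau^3)^{2/3}=\tau^2$, this imitates a smooth change of size $\varepsilon$ in the metric tensor. The saving is $O(\alpha^2)$, so the imitation requires $\varepsilon\lesssim h^4$. We attain this order.

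### 1.3. Notation and setting

- $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. $\mathcal P_{\rm ac}(\Omega)$ is the set of absolutely continuous probability measures on $\Omega$, and $W$ is the Wasserstein-2 distance.
- $\mathcal S$ is a compact connected smooth Riemannian manifold without boundary, of dimension $m\ge1$, with distance $d_{\mathcal S}$. We fix a probability measure $\mathbb P$ on $\mathcal S$ whose density is bounded above and away from zero.
- A *sample* is a finite tuple $(\theta_i)_{i=1}^N$ in $\mathcal S$. It is *$h$-dense* if every point of $\mathcal S$ is within distance $h$ of some $\theta_i$.
- For a function $b$ on $\mathbb R$ we write $(b\star b)(x)=\int b(x+y)b(y)\,dy$. Convolution is denoted by $*$.
- Constants $C,c>0$ may change from line to line. They never depend on $h$, on the sample, or on the particular submanifold in the class considered.

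We use two standard facts about the quadratic cost [14, Chapter 1]. The support of an optimal plan is cyclically monotone, and the gradient of a convex function is an optimal map.

## 2. Smooth submanifolds and their recovery

### 2.1. Parametrized smooth submanifolds

**Assumption 2.1 (Smooth submanifolds).** For a sequence $\mathbf L=(L_k)_{k\ge0}$ of positive numbers, let $\mathfrak M(\mathbf L)$ be the class of pairs $(E,B)$ with the following properties. We write $\lambda_\theta=E(\theta)$ and $\Lambda=E(\mathcal S)$.

1. **Embedding.** $E:(\mathcal S,d_{\mathcal S})\to(\mathcal P_{\rm ac}(\Omega),W)$ is $L_0$-bi-Lipschitz onto its image.
2. **Velocity fields.** $B_\theta$ maps $T_\theta\mathcal S$ linearly to gradient fields on $\mathbb R^d$, and $\|B_\theta\eta\|_{L^2(\lambda_\theta)}\ge\|\eta\|/L_0$. The map $(\theta,\eta,z)\mapsto B_\theta\eta(z)$ is smooth. For each $k\ge0$, its derivatives of order $k$ are bounded by $L_k$ on $\{\|\eta\|\le1\}\times\mathbb R^d$, with respect to a fixed metric on $T\mathcal S$.
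3. **Consistency.** For every Lipschitz path $\gamma$ in $\mathcal S$, the flow of $B_{\gamma(t)}\dot\gamma(t)$ pushes $\lambda_{\gamma(0)}$ to $\lambda_{\gamma(t)}$.

This is [11, Assumption 2.1] with bounds on all derivatives. Set
$$g_\theta(\eta,\eta')=\langle B_\theta\eta,B_\theta\eta'\rangle_{L^2(\lambda_\theta)}.$$
By [11, Section 2.3], the intrinsic metric is the Riemannian distance of $g$:
$$W_\Lambda(\lambda_\theta,\lambda_{\theta'})=d_g(\theta,\theta').$$
The tensor $g$ lies between $L_0^{-2}$ and $L_0^2$ times the metric of $\mathcal S$.

### 2.2. Definition and main results

**Definition 2.2 (Optimal errors).** Given $(E,B)$ and a sample, write $\lambda_i=\lambda_{\theta_i}$. The *error* of an estimate $(\hat d_{ij})$ is
$$\max_{i,j}|\hat d_{ij}-W_\Lambda(\lambda_i,\lambda_j)|.$$
The *worst-case error* of an estimator is the supremum of its error over $\mathfrak M(\mathbf L)$ and all $h$-dense samples. Let $\mathcal E_{\rm dist}(h)$ be the infimum of the worst-case error over all functions of the matrix $(W(\lambda_i,\lambda_j))_{i,j}$. Let $\mathcal E_{\rm meas}(h)$ be the infimum over all functions of $(\lambda_i)_i$.

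**Theorem 2.3 (Fourth-order barrier).**

1. Let $d\ge2$. There is a sequence $\mathbf L^*$, depending only on $\mathcal S$ and $\Omega$, such that for every $\mathbf L\ge\mathbf L^*$ and all small $h$,
$$c\,h^4\le\mathcal E_{\rm dist}(h)\le C\,h^4.$$
2. For all $d$, $\mathbf L$ and $p\ge1$, and all small $h$, one has $\mathcal E_{\rm meas}(h)\le C_p h^p$. If $d=1$, then also $\mathcal E_{\rm dist}(h)\le C_ph^p$.

The lower bound follows from an example. The example shows that it would not help to know the latent parameters $\theta_i$ and the velocity fields as well.

**Theorem 2.4 (Indistinguishable submanifolds).** Let $d\ge2$. There is a single family $B$ with the following property. For every small $h$ there are $(E^0,B),(E^1,B)\in\mathfrak M(\mathbf L^*)$, consisting of measures with $C^\infty$ densities, and an $h$-dense sample of size $N\le Ch^{-m}$, such that
$$W(\lambda^0_i,\lambda^0_j)=W(\lambda^1_i,\lambda^1_j)\quad\text{for all }i,j,$$
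whereas
$$W_{\Lambda^1}(\lambda^1_i,\lambda^1_j)\ge W_{\Lambda^0}(\lambda^0_i,\lambda^0_j)+ch^4\quad\text{for at least }cN^2\text{ pairs }(i,j).$$
Moreover, the spaces $(\Lambda^\iota,W_{\Lambda^\iota},E^\iota_\#\mathbb P)$, $\iota=0,1$, are at $\infty$-Gromov–Wasserstein distance at least $ch^4$.

The gap between the two kinds of data remains under the random sampling used in [11].

**Theorem 2.5 (Random samples).** Let $d\ge2$ and $\mathbf L\ge\mathbf L^*$. Let $\theta_1,\dots,\theta_N$ be independent with law $\mathbb P$, where $N$ is large.

1. On an event of probability at least $1-1/N$, an estimator based on the distance matrix has error at most $C(\log N/N)^{4/m}$. On the same event, an estimator based on the measures has error at most $C_pN^{-p}$ for every $p$.
2. For every Borel estimator based on the distance matrix, there is an element of $\mathfrak M(\mathbf L)$ for which the error is at least $cN^{-8}$ with probability at least $1/3$.

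## 3. Upper bounds

### 3.1. A smooth approximation of the squared distance

We work in normal coordinates $x,y\in\mathbb R^m$ at a point of $\mathcal S$. Call a function of these coordinates *uniformly smooth* if it is defined on a ball of radius $c$ and each of its derivatives is bounded by a constant $C$, which may depend on the order.

Let $\varphi_{x,y}$ be the flow map of Assumption 2.1(3) along the minimal geodesic of $\mathcal S$ from $x$ to $y$, and put
$$Q(x,y)=\int|\varphi_{x,y}(z)-z|^2\,d\lambda_x(z).$$
By smooth dependence of ODEs on parameters, all derivatives of $\varphi_{x,y}(z)-z$ in $(x,y,z)$ are uniformly bounded. Since $\lambda_x=(\varphi_{0,x})_\#\lambda_0$, both $g$ and $Q$ are uniformly smooth. So is $x\mapsto\int\phi\,d(\lambda_x-\lambda_0)$ whenever $\nabla\phi$ and its derivatives are uniformly bounded. Also,
$$Q(x,y)=g_x(y-x,y-x)+O(|y-x|^3).\tag{3.1}$$

The next lemma combines the third-order estimate mentioned in Section 1.1 with a known convexity argument; see [8, 12].

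**Lemma 3.1.** For nearby $x,y$ one has $0\le Q(x,y)-W^2(\lambda_x,\lambda_y)\le C|x-y|^6$. If $d=1$, the difference is zero.

*Proof.* If $d=1$, the flow map is increasing and hence optimal.

In general, let $t=d_{\mathcal S}(x,y)$, and let $v_s$ be the velocity field along the unit speed geodesic. Uniformly on $\mathbb R^d$,
$$\varphi_{x,y}=\mathrm{id}+tv_0+\tfrac{t^2}{2}\big(\partial_sv_s|_{s=0}+(Dv_0)v_0\big)+O(t^3).$$
Each $v_s$ is a gradient, and $(Dv_0)v_0=\nabla(|v_0|^2/2)$. Thus $\varphi_{x,y}=\nabla\Psi+O(t^3)$ for a function $\Psi$ with $\nabla^2\Psi\ge\frac12$ when $t$ is small.

With $\Psi^*$ the convex conjugate, set $\Gamma(z,z')=\Psi(z)+\Psi^*(z')-\langle z,z'\rangle$. Since $\nabla^2\Psi^*\le2$,
$$0\le\Gamma(z,z')\le|z'-\nabla\Psi(z)|^2.$$
The integral of $|z-z'|^2-2\Gamma(z,z')$ is the same for all couplings of $\lambda_x$ and $\lambda_y$. Comparing the flow coupling with an optimal one gives
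$$0\le Q-W^2\le2\int\Gamma(z,\varphi_{x,y}(z))\,d\lambda_x\le Ct^6.\qquad\square$$

We also need a standard sampling inequality (cf. [13]), which is proved in the appendix.

**Lemma 3.2.** Let $D_1\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $k\ge1$. There is a constant $C$ with the following property. If $D=\rho D_1$, and $X\subset D$ is $(\rho/C)$-dense in $D$, then for all $u\in C^k(D)$ and $0\le j<k$,
$$\rho^j\|\nabla^ju\|_\infty\le C\Big(\sup_X|u|+\rho^k\|\nabla^ku\|_\infty\Big).$$

### 3.2. Stability of the intrinsic metric

**Proposition 3.3.** Let $(E,B),(\tilde E,\tilde B)\in\mathfrak M(\mathbf L)$, with $h$-dense samples $(\theta_i)$ and $(\tilde\theta_i)$ of the same size. Let $p\ge1$ be an integer. Assume one of the following.

(a) Either $p=4$ or $d=1$, and $|W(\lambda_i,\lambda_j)-W(\tilde\lambda_i,\tilde\lambda_j)|\le h^{p+1}$ for all $i,j$.

(b) $\lambda_i=\tilde\lambda_i$ for all $i$.

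Then for small $h$, one has $|d_g(\theta_i,\theta_j)-d_{\tilde g}(\tilde\theta_i,\tilde\theta_j)|\le C_ph^p$ for all $i,j$.

*Proof.* Let $\rho=Kh$, with $K$ large depending on $p$ and $m$. Fix an index $a$ and use normal coordinates at $\theta_a$ and $\tilde\theta_a$. Write $x_i$ and $\tilde x_i$ for the coordinates of the samples, and let $D=\{|x|\le\rho\}$.

For small $h$, the samples in $D$ are $4h$-dense in $D$, and the same holds for $D/2$. Thus Lemma 3.2 applies to $D$, $D/2$ and $D\times D$. By the bi-Lipschitz property, $|\tilde x_i|\le Ch$ whenever $x_i\in D$. Choose samples $x_{i_1},\dots,x_{i_m}\in D$ with $|x_{i_l}-\rho e_l|\le4h$. The matrix with columns $x_{i_l}/\rho$ is then within $1/2$ of the identity.

**Step 1: a local comparison map.** In case (a), Lemma 3.1 gives
$$|Q(x_i,x_j)-\tilde Q(\tilde x_i,\tilde x_j)|\le Ch^{p+2}\qquad(x_i,x_j\in D).\tag{3.2}$$
We use coordinates obtained by polarization, as in [6]:
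$$\xi_l(x)=\frac{Q(x,0)+Q(0,x_{i_l})-Q(x,x_{i_l})}{2\rho}=-\frac12\int_0^1\!\!\int_0^1\partial_x\partial_yQ(sx,tx_{i_l})\Big[x,\frac{x_{i_l}}\rho\Big]ds\,dt.$$
Define $\tilde\xi_l$ in the same way from $\tilde Q$ and $\tilde x_{i_l}$. By (3.1), $D\xi_l(0)=g_0(\cdot,x_{i_l}/\rho)+O(h)$.

In case (b), choose $\phi_l$ with $\nabla\phi_l=B_0e_l$ and put
$$\xi_l(x)=\int\phi_l\,d(\lambda_x-\lambda_0),\qquad\tilde\xi_l(x)=\int\phi_l\,d(\tilde\lambda_x-\tilde\lambda_0).$$
Then $D\xi(0)$ is the matrix of $g_0$.

In both cases $\xi$ and $\tilde\xi$ are uniformly smooth and vanish at $0$, and $D\xi(0)^{-1}$ is bounded. Moreover,
$$|\xi(x_i)-\tilde\xi(\tilde x_i)|\le Ch^{p+1}\qquad(x_i\in D),$$
with exact equality of the two values in case (b). By Taylor expansion,
$$D\tilde\xi(0)\,\tilde x_{i_l}/\rho=D\xi(0)\,x_{i_l}/\rho+O(h).$$
The vectors $\tilde x_{i_l}/\rho$ are bounded, so $D\tilde\xi(0)$ also has a bounded inverse. By the inverse function theorem, $\Phi=\Phi_a:=\tilde\xi^{-1}\circ\xi$ is uniformly smooth and
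$$|\Phi(x_i)-\tilde x_i|\le Ch^{p+1}\qquad(x_i\in D).\tag{3.3}$$
In case (b), $\Phi(x_i)=\tilde x_i$.

**Step 2: comparison of the tensors.** We claim that
$$|\Phi^*\tilde g-g|\le Ch^p\quad\text{on }D.\tag{3.4}$$

In case (a), let $R(x,y)=\tilde Q(\Phi(x),\Phi(y))-Q(x,y)$. The gradient of $\tilde Q$ is $O(h)$ within distance $Ch$ of the origin. Hence (3.2) and (3.3) give $|R|\le Ch^{p+2}$ on pairs of samples in $D$. Lemma 3.2 with $k=p+2$ yields $|\nabla^2R|\le Ch^p$ on $D\times D$. By (3.1), $\frac12\partial_y^2R(x,x)=(\Phi^*\tilde g-g)_x$, which proves (3.4).

In case (b), fix $x_i\in D$ and a unit vector $e$. Put $v=B_{x_i}e$ and $\tilde v=\tilde B_{\tilde x_i}D\Phi(x_i)e$, and choose $\phi$ with $\nabla\phi=v+\tilde v$. The uniformly smooth function
$$u(x)=\int\phi\,d(\lambda_x-\tilde\lambda_{\Phi(x)})$$
vanishes at all samples in $D$. Lemma 3.2 with $k=p+1$ gives $|\nabla u|\le Ch^p$. On the other hand,
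$$\partial_eu(x_i)=\int\langle v+\tilde v,v-\tilde v\rangle\,d\lambda_i=(g-\Phi^*\tilde g)_{x_i}(e,e).$$
So (3.4) holds at the samples. Lemma 3.2 with $k=p$ extends it to $D$.

**Step 3: gluing.** Suppose $d_{\mathcal S}(\theta_a,\theta_{a'})\le3h$. By (3.3), the maps $\Phi_a$ and $\Phi_{a'}$, written in the same coordinates, differ by $O(h^{p+1})$ at the samples in $D/2$. Lemma 3.2 with $k=p+1$ gives the same bound on all of $D/2$.

Cut a minimizing $g$-geodesic from $\theta_i$ to $\theta_j$ into at most $C/h$ arcs of $d_{\mathcal S}$-length at most $h$. Map each arc by some $\Phi_a$ with $\theta_a$ within $h$ of its starting point. By (3.4), the images have total $\tilde g$-length at most $(1+Ch^p)d_g(\theta_i,\theta_j)$. The gaps between consecutive images, and between the two ends and $\tilde\theta_i,\tilde\theta_j$, are $O(h^{p+1})$. Therefore
$$d_{\tilde g}(\tilde\theta_i,\tilde\theta_j)\le d_g(\theta_i,\theta_j)+Ch^p.$$
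The reverse inequality follows by symmetry. $\square$

*Proof of the upper bounds in Theorems 2.3 and 2.5.* As in [3], we select any model consistent with the data. Round the distances to the grid $h^{p+1}\mathbb Z$, where $p=4$ if $d\ge2$. For each rounded matrix that can occur, fix an element of $\mathfrak M(\mathbf L)$ and an $h$-dense sample that produce it, and output their intrinsic distances. Proposition 3.3(a) bounds the error. If the measures are observed, select a model that reproduces them and use Proposition 3.3(b).

For Theorem 2.5(1), a union bound over an $(h/2)$-net shows that the random sample is $h$-dense for $h=C(\log N/N)^{1/m}$ with probability at least $1-1/N$. $\square$

## 4. An exactly solvable curve of measures

### 4.1. Linear deformations of a polygon

Identify $\mathbb R^2$ with $\mathbb C$, and define real-linear maps
$$A_tz=\tfrac{\sqrt3}2e^{-it}z+\tfrac12e^{-3it}\bar z.$$
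They have determinant $1/2$ and norm less than $1.4$. Let $\tau=t-s$. The identity $\frac34e^{-i\tau}+\frac14e^{3i\tau}=\cos^3\tau-i\sin^3\tau$ gives
$$\langle A_sz,A_tz'\rangle=\operatorname{Re}\big[(\cos^3\tau-i\sin^3\tau)\,\bar zz'\big]+\operatorname{Re}\big[\mathfrak n(s,t)\,zz'\big],\tag{4.1}$$
where $\mathfrak n(s,t)=\frac{\sqrt3}4(e^{i(3t-s)}+e^{i(3s-t)})$ has modulus at most $\sqrt3/2$.

Differentiating (4.1) in $t$ at $t=s$ shows that $\langle A_sz,\dot A_sz'\rangle$ is symmetric in $z,z'$. Hence $\dot A_sA_s^{-1}$ is a symmetric matrix, and the Eulerian velocity of this deformation is a gradient field.

Put
$$\omega=e^{i\pi/12},\qquad\ell=2\tan(\pi/24),\qquad q_0=\ell/100<0.003.$$
Call $F:\mathbb R\to\mathbb R$ *admissible* if it is $\frac12$-Lipschitz and supported in $[-\ell/4,\ell/4]$. Define
$$Z_F(u)=1+i(u+F(u))\quad(|u|\le\ell/2),\qquad Z_F(u+\ell)=\omega Z_F(u).$$
This is a Lipschitz homeomorphism from $\mathbb T=\mathbb R/24\ell\mathbb Z$ onto the boundary of a regular 24-gon. Let $\mu_F$ be the image of the uniform probability measure on $\mathbb T$. Its second moment $M_F=\int|z|^2d\mu_F$ lies in $[1,2]$.

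On a circle with a convex cost, optimal plans are shifts in the quantile variable [5]. Between general closed plane curves, optimal plans may split mass [7]. In our situation the first behavior occurs.

**Lemma 4.1.** There is $\tau_0\in(0,\pi/4)$ with the following property. For admissible $F$ and $|t-s|\le\tau_0$, every optimal plan between $A_{s\#}\mu_F$ and $A_{t\#}\mu_F$ is the law of $(A_sZ_F(u),A_tZ_F(u+q))$, where $u$ is uniform on $\mathbb T$ and $q\in[-q_0,q_0]$ is a constant.

*Proof.* View plans as measures on $\mathbb T^2$ with uniform marginals, with cost $|A_sZ_F(u)-A_tZ_F(u')|^2$.

We first show that, for small $\tau_0$, optimal plans are supported where $\operatorname{dist}(u,u')\le q_0$. Otherwise there are $F_n,s_n,t_n$ with $t_n-s_n\to0$, and optimal plans $\pi_n$ with support points converging to some $(u,u')$, $u\ne u'$. Along a subsequence, the costs converge uniformly to
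$$\mathsf c(v,v')=|A_sZ_F(v)-A_sZ_F(v')|^2$$
for some $s$ and some admissible $F$. The optimal costs tend to zero, so $\pi_n$ converges weakly to the diagonal plan. In particular, every diagonal point is a limit of support points. Passing to the limit in cyclical monotonicity gives
$$\mathsf c(u,u')\le\sum_{j<k}\mathsf c(v_j,v_{j+1})$$
for every chain $u=v_0,\dots,v_k=u'$. For equally spaced points the right side is $O(1/k)$. This contradicts $\mathsf c(u,u')>0$.

Now lift an optimal plan to a periodic measure $\pi$ on the strip $\{|u-u'|\le q_0\}\subset\mathbb R^2$, normalized to have Lebesgue marginals. Suppose its support contains two points with $u_1<u_2$ and $u_1'>u_2'$. All four numbers lie in an interval of length $3q_0$, on which $Z_F$ visits at most two adjacent sides. Hence $z=Z_F(u_2)-Z_F(u_1)$ and $z'=Z_F(u_1')-Z_F(u_2')$ are nonzero and form an angle of at most $\pi/12$. By (4.1),
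$$\langle A_sz,A_tz'\rangle\ge\Big(\cos\tfrac\pi{12}-\tfrac{\sqrt3}2-O(\tau_0)\Big)|z||z'|>0.$$
This contradicts monotonicity of the optimal plan.

Any two support points can therefore be labeled so that $u_1\le u_2$ and $u_1'\le u_2'$. Then
$$u_2-u_1=\pi\big((u_1,u_2)\times\mathbb R\big)\le\pi\big(\mathbb R\times[u_1',u_2']\big)=u_2'-u_1',$$
and the opposite inequality holds by symmetry. So $u'-u$ is constant on the support. $\square$

Let $\kappa_1=(1-\cos\frac\pi{12})/(6\ell)$ and $\kappa_2=\sin\frac\pi{12}/(6\ell)$. Both lie in $(0,1/6)$. For $|q|\le q_0$ and $\alpha\in\mathbb R$, define
$$V_F(q)=\frac1{2\ell}\int_{\mathbb R}|F(u+q)-F(u)|^2du,\qquad P_F(q)=\frac{q^2}2-\kappa_1|q|^3+V_F(q),$$
$$y(q)=q-\kappa_2q^3,\qquad H_F(\alpha)=\max_{|q|\le q_0}\big(\alpha\,y(q)-P_F(q)\big).$$

**Proposition 4.2 (Exact distance formula).** For admissible $F$, $r,r'>0$ and $\tau=t-s\in[-\tau_0,\tau_0]$,
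$$W^2\big((rA_s)_\#\mu_F,(r'A_t)_\#\mu_F\big)=M_F\big(r^2+r'^2-2rr'\cos^3\tau\big)-2rr'\cos^3\tau\;H_F(\tan^3\tau).\tag{4.2}$$
The first term on the right equals $\int|rA_sz-r'A_tz|^2d\mu_F(z)$.

*Proof.* The average of $Z_F(u)Z_F(u+q)$ over $\mathbb T$ vanishes, because shifting $u$ by $\ell$ multiplies it by $\omega^2\ne1$. So the second term of (4.1) averages to zero along every shift. It remains to compute
$$C_F(q)=\frac1\ell\int_{-\ell/2}^{\ell/2}\overline{Z_F(u)}\,Z_F(u+q)\,du.$$

For $F=0$ we have $C_0(-q)=\overline{C_0(q)}$ and $C_0'(0)=i$. For $0\le q\le\ell$,
$$C_0''(q)=-\frac1\ell\int_{-\ell/2}^{\ell/2}\overline{Z_0'(u)}Z_0'(u+q)\,du=-1+(1-\omega)\frac q\ell.$$
For general $F$ and $|q|\le q_0$, the integrands of $C_F$ and $C_0$ differ only where $u$ or $u+q$ lies in $[-\ell/4,\ell/4]$. Both points are then on the same side, and the difference is
$$uF(u+q)+(u+q)F(u)+F(u)F(u+q)+i\big(F(u+q)-F(u)\big).$$
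Its integral is $2\int uF(u)\,du+(F\star F)(q)$. Consequently
$$C_F(q)=M_F-P_F(q)+iy(q).$$

By (4.1), the average of $\langle A_sZ_F(u),A_tZ_F(u+q)\rangle$ is therefore
$$\cos^3\tau\,\big(M_F-P_F(q)+\tan^3\tau\;y(q)\big).$$
Taking $q=0$ gives the last assertion. The factors $r,r'$ do not change which couplings maximize the inner product. So Lemma 4.1 gives (4.2). $\square$

### 4.2. Prescribing the saving from rematching

We first show that $V_F$ can be perturbed in an exactly prescribed way. To keep $F'$ bounded we use complementary sequences, due to Golay [9].

**Lemma 4.3.** For $0<\delta\le q_0/2$ there is an admissible $F_0$ with the following properties.

1. $V_{F_0}$ is affine on $[\delta,q_0]$.
2. Let $U\in C_c^\infty(\mathbb R)$ be even with $U(0)=0$. Suppose that $\varrho(x)=U''(\delta x)$ satisfies $\|\varrho-\varrho''\|_{L^1}\le1/5000$. Then there is an admissible $F_1$ with $V_{F_1}=V_{F_0}+U$ on $[-q_0,q_0]$.

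*Proof.* For every admissible $F$,
$$V_F''=\ell^{-1}F'\star F',\qquad V_F(0)=V_F'(0)=0.\tag{4.3}$$
Let $n$ be a power of two with $q_0/2<n\delta\le q_0$. There are $a,a'\in\{\pm1\}^n$, extended by zero, such that
$$\sum_j(a_ja_{j+l}+a_j'a_{j+l}')=2n\,\mathbf 1_{l=0}.\tag{4.4}$$
Indeed, start from $a=a'=(1)$ and repeatedly replace the pair by the concatenations $(a,a')$ and $(a,-a')$. The cross terms cancel at each step.

Put $R=q_0/\delta$. Let $b$ be any measurable function supported in $[-R-1,R+2]$ with $\sum_{j\in\mathbb Z}|b(x-j)|\le2$. Define
$$f_a(u)=\sum_{j=0}^{n-1}a_j\,b(u/\delta-j),$$
and define $f_{a'}$ likewise. Both are supported in $[-2q_0,3q_0]$. Translate $f_a,-f_a,f_{a'},-f_{a'}$ by $-14q_0,-7q_0,0,7q_0$, respectively, and let $F'$ be one quarter of the sum.

Then $|F'|\le1/2$ and $\int F'=0$, and the compactly supported primitive $F$ is admissible. The four supports are at least $2q_0$ apart. Hence (4.3) and (4.4) give
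$$V_F''(q)=\beta\,(b\star b)(q/\delta)\quad(|q|\le q_0),\qquad\beta=\frac{n\delta}{4\ell}>\frac1{800}.\tag{4.5}$$
Let $F_0$ correspond to $b_0(x)=e^{-x}\mathbf 1_{[0,1)}(x)$. Since $b_0\star b_0$ is supported in $[-1,1]$, property 1 holds.

For property 2, the Fourier transform of $b_0\star b_0$ is $|1-e^{-1-i\xi}|^2/(1+\xi^2)$. Therefore the even function
$$\tilde\varrho(x)=\beta^{-1}\sum_{j,j'\ge0}e^{-j-j'}(\varrho-\varrho'')(x-j+j')$$
satisfies $(b_0\star b_0)*\tilde\varrho=\varrho/\beta$. Also $\|\tilde\varrho\|_{L^1}\le800(1-e^{-1})^{-2}/5000<1/2$.

The map
$$k\mapsto\tfrac12\mathbf 1_{[-R-1,R+1]}\,(\tilde\varrho-k*k)$$
preserves the set of even functions with $\|k\|_{L^1}\le1/2$ and is a $\frac12$-contraction on it. Its fixed point satisfies $2k+k*k=\tilde\varrho$ on $[-R-1,R+1]$.

Put $b=b_0+b_0*k$. This function has the required support, and $\sum_j|b(x-j)|\le1+\|k\|_{L^1}\le2$. On $[-R,R]$,
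$$b\star b=b_0\star b_0+(b_0\star b_0)*(2k+k*k)=b_0\star b_0+\varrho/\beta.$$
By (4.5), the corresponding $F_1$ satisfies $V_{F_1}''=V_{F_0}''+U''$ on $[-q_0,q_0]$. Integrating twice proves property 2. $\square$

**Proposition 4.4 (A two-thirds power law).** There are $\kappa,\alpha_0>0$ such that for every small $\delta$ there are admissible $F_0,F_1$ with
$$H_{F_1}(\alpha)-H_{F_0}(\alpha)=\kappa\,\delta^{4/3}|\alpha|^{2/3}\qquad\text{for }\alpha=0\text{ and for }4\delta\le|\alpha|\le\alpha_0.$$

*Proof.* All constants in this proof are independent of $\delta$ and of the small parameter $\kappa$.

For admissible $F$, (4.3) gives $|V_F''|\le\ell^{-1}\|F'\|_{L^2}^2\le1/8$. The function $\tilde P_F=P_F\circ y^{-1}$ on $y([-q_0,q_0])$ is even, $C^2$ and zero at the origin. Since $q_0<0.003$,
$$\tilde P_F''\circ y=\frac{P_F''}{y'^2}-\frac{P_F'y''}{y'^3}\in\Big[\frac34,\frac54\Big].$$
Its convex conjugate is $H_F$. On $I=[-q_0/2,q_0/2]$, therefore, $H_F'$ is the inverse of $\tilde P_F'$, and $H_F''\in[4/5,4/3]$.

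Take $F_0$ from Lemma 4.3. On $[\delta,q_0]$, $P_{F_0}$ is a cubic polynomial with bounded coefficients. For $\alpha\in I$ with $|\alpha|\ge2\delta$, the maximizing $q$ satisfies $|q|>\delta$. Hence each derivative of $H_{F_0}$ is bounded on this set, uniformly in $\delta$.

Fix an even smooth function $\zeta$ that vanishes on $[-3,3]$ and equals $|x|^{2/3}$ for $|x|\ge4$. For $t\in[0,1]$ put
$$G(\alpha)=\kappa\delta^2\zeta(\alpha/\delta),\qquad H^t=H_{F_0}+tG.$$
For small $\kappa$ we have $(H^t)''\in[1/2,2]$ on $I$. For $\alpha\in I$ with $|\alpha|\ge2\delta$,
$$|G^{(j)}(\alpha)|\le C\kappa\delta^{4/3}|\alpha|^{2/3-j}\quad(0\le j\le5),\qquad|(H^t)^{(j)}(\alpha)|\le C|\alpha|^{2-j}\quad(2\le j\le5).\tag{4.6}$$

We now find $F_1$ with $H_{F_1}=H^1$ near the origin. On $[-q_0/4,q_0/4]$ let $a_t$ be the inverse of $(H^t)'$, and let
$$L^t(x)=x\,a_t(x)-H^t(a_t(x))$$
be the conjugate of $H^t$. Then $|x|/2\le|a_t(x)|\le2|x|$, $L^0=\tilde P_{F_0}$ and $\partial_tL^t=-G\circ a_t$. Define
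$$U_0(q)=L^1(y(q))-L^0(y(q))=-\int_0^1G\big(a_t(y(q))\big)\,dt,\qquad|q|\le q_0/4.$$
The integrand vanishes where $|a_t|\le3\delta$ and is smooth where $|a_t|>2\delta$. So $U_0$ is smooth and even, and it vanishes for $|q|\le\delta$.

Differentiating $(H^t)'(a_t(x))=x$ and using (4.6) gives $|a_t^{(j)}(x)|\le C|x|^{1-j}$ for $1\le j\le4$ wherever $|a_t(x)|>2\delta$. By the chain rule,
$$|U_0^{(j)}(q)|\le C\kappa\delta^{4/3}|q|^{2/3-j}\qquad(0\le j\le4).$$
Multiply $U_0$ by a fixed even cutoff that is supported in $(-q_0/4,q_0/4)$ and equals one on $[-q_0/8,q_0/8]$. The product $U$ obeys the same bounds. Thus $\varrho(x)=U''(\delta x)$ vanishes for $|x|\le1$ and satisfies
$$|\varrho(x)|+|\varrho''(x)|\le C\kappa|x|^{-4/3}.$$

Fix $\kappa$ so small that Lemma 4.3(2) applies. It gives an admissible $F_1$ with $\tilde P_{F_1}=L^1$ on $[-q_0/10,q_0/10]$. If $|\alpha|\le\alpha_0:=q_0/25$, the point $(H^1)'(\alpha)$ lies inside this interval. It is a critical point of the concave function $x\mapsto\alpha x-\tilde P_{F_1}(x)$, and hence a global maximizer. Therefore $H_{F_1}(\alpha)=H^1(\alpha)=H_{F_0}(\alpha)+G(\alpha)$. $\square$

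## 5. Submanifolds with the same distance matrix

### 5.1. Construction

Let $d\ge2$, and decrease $\tau_0$ so that $\tan^3\tau_0\le\alpha_0$. Fix a nonconstant smooth $f:\mathcal S\to[0,\tau_0]$ and a chart whose first coordinate is $f$. Fix a smooth $\chi:\mathcal S\to[0,1/2]$ that is supported in this chart and equals $1/2$ near a point $\theta_*$.

Call a sample *$h$-layered* if its points are distinct and, for any two of them in $\operatorname{spt}\chi$, the values of $f$ are either equal or at least $h$ apart.

**Deformations.** Take four balls $D_1,\dots,D_4\subset\mathbb R^d$ of radius $3$, with centers at least $30$ apart. A similarity of $\mathbb R^d$ multiplies all distances by one factor, so we may assume that the balls lie in $\Omega$. On each ball we use coordinates with origin at its center.

The first three balls carry polygons. Using three of them lets us localize the effect to $\operatorname{spt}\chi$. Write $\mathbb R^d=\mathbb C\times\mathbb R^{d-2}$ and set
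$$\psi^j_\theta(z,x')=\big(r_j(\theta)A_{f(\theta)}z,\;x'\big),\qquad r_1=1+\chi,\quad r_2=1-\chi,\quad r_3=1.$$

The fourth ball supplies smooth corrections. Choose smooth functions $\phi_n$ on $\mathcal S$ as follows:

- $\phi_1,\dots,\phi_4$ are $\chi\cos f$, $\chi\sin f$, $\chi\cos3f$, $\chi\sin3f$;
- $\phi_5,\dots,\phi_{n_0}$ are the components of an embedding of $\mathcal S$ into a Euclidean space;
- $(\phi_n)_{n>n_0}$ is dense in $C(\mathcal S)$.

Let $\vartheta_n\in C_c^\infty((0,1))$, $n\ge1$, have disjoint supports, with $\vartheta_n=1$ on an open interval $I_n$. Put $I_0=(-1,0)$ and
$$\psi^4_\theta(x)=x+u(\theta,x_1)e_1,\qquad u(\theta,x_1)=\sum_{n\ge1}s_n\phi_n(\theta)\vartheta_n(x_1).$$
The numbers $s_n>0$ are chosen so small that the series converges in every $C^k$, that $|u|,|\partial_{x_1}u|\le1/2$, and that $s_n\|d\phi_n\|_\infty\le1$.

On each $D_j$, the Eulerian velocity $(D_\theta\psi^j_\theta\,\eta)\circ(\psi_\theta^j)^{-1}$ is a gradient. For $j\le3$ it is linear with a symmetric matrix. For $j=4$ it is parallel to $e_1$ and depends only on $x_1$. Take the potentials that vanish at the centers, and multiply them by fixed cutoffs that have disjoint compact supports and equal one on the balls. Let $B_\theta\eta$ be the gradient of the sum. This defines $B$ once and for all.

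**Measures.** For $0<\sigma\le1/10$, let $\mu_F^\sigma$ be the convolution of $\mu_F$, viewed in $\mathbb C\times\{0\}$, with a smooth mollifier of radius $\sigma$ on $\mathbb R^d$. Put $\mu_F^0=\mu_F$. For $n\ge0$, let $\nu_n$ be a probability measure with a smooth density, supported in $\{|x|<1,\ x_1\in I_n\}$.

Fix $w\in(0,1/16]$ such that $2w/s_n^2\le1/(8n_0)$ for $1\le n\le4$. A *weight sequence* is a finitely supported nonnegative sequence $\mathbf p=(p_n)_{n\ge0}$ with sum $1-4w$, such that $p_n=1/(4n_0)$ for $5\le n\le n_0$. Given admissible $F_0,F_1$ and $\iota\in\{0,1\}$, define
$$E^\iota_{\sigma,\mathbf p}(\theta)=w\,\psi^1_{\theta\#}\mu^\sigma_{F_\iota}+w\,\psi^2_{\theta\#}\mu^\sigma_{F_\iota}+2w\,\psi^3_{\theta\#}\mu^\sigma_{F_{1-\iota}}+\sum_{n\ge0}p_n\,\psi^4_{\theta\#}\nu_n.$$
The $j$-th term is supported in $D_j$.

**Lemma 5.1.**

1. The squared distance between $E^\iota_{\sigma,\mathbf p}(\theta)$ and $E^\iota_{\sigma,\mathbf p}(\theta')$ is the sum of the optimal costs in the four balls. The cost in $D_4$ is
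$$\sum_{n\ge1}p_ns_n^2\big(\phi_n(\theta)-\phi_n(\theta')\big)^2.\tag{5.1}$$
2. There is $\mathbf L^*$, independent of $F_0,F_1,\iota,\sigma,\mathbf p$, such that $(E^\iota_{\sigma,\mathbf p},B)\in\mathfrak M(\mathbf L^*)$ for $\sigma>0$. The densities are then smooth. For $\sigma=0$, every requirement except absolute continuity holds.

*Proof.* The two measures give equal mass to each ball. If an optimal plan moved mass between different balls, there would be a directed cycle of such moves. Reassigning the destinations along this cycle would replace distances of at least $24$ by distances of at most $6$. This contradicts cyclical monotonicity.

The map $\psi^4_{\theta'}\circ(\psi^4_\theta)^{-1}$ acts increasingly on $x_1$ and fixes the other coordinates. It is thus the gradient of a convex function, which gives (5.1).

For part 2, $B$ is fixed, smooth and compactly supported. Consistency holds because the particle paths $t\mapsto\psi^j_{\gamma(t)}(x)$ stay in $D_j$ and solve the flow equation. The bound on $B$ then gives the upper Lipschitz bound for $E$. The lower bounds for $E$ and for $\|B_\theta\eta\|_{L^2}$ come from the terms $5\le n\le n_0$, whose weights are fixed. $\square$

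**Lemma 5.2.** There are $c_1>0$ and nonempty open sets $\mathcal U,\mathcal U'\subset\operatorname{spt}\chi$ with the following property. For every small $h$ there are admissible $F_0,F_1$ and weight sequences $\mathbf p^0,\mathbf p^1$, with $p_0^\iota\ge1/4$ and $p^\iota_n=0$ for $n>n_0$, such that:

1. $E^0_{0,\mathbf p^0}$ and $E^1_{0,\mathbf p^1}$ have the same distance matrix on every $h$-layered sample;
2. their tensors satisfy $d_{g^1}\ge d_{g^0}$ everywhere and $d_{g^1}\ge d_{g^0}+c_1h^4$ on $\mathcal U\times\mathcal U'$.

*Proof.* Take $F_0,F_1$ from Proposition 4.4 with $\delta=h^3/4$. Put
$$\varepsilon=\kappa\delta^{4/3}=4^{-4/3}\kappa h^4,\qquad\Delta=M_{F_1}-M_{F_0}\in[-1,1].$$
For $\theta,\theta'\in\mathcal S$, write $\chi,r_j$ for the values at $\theta$ and $\chi',r_j'$ for the values at $\theta'$. Let $\tau=f(\theta')-f(\theta)$ and
$$\Theta_k=\chi^2+\chi'^2-2\chi\chi'\cos k\tau.$$
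Then $\Theta_1$ is the sum of $(\phi_n(\theta)-\phi_n(\theta'))^2$ over $n=1,2$, and $\Theta_3$ is the same sum over $n=3,4$.

Let $p^0_n=1/(4n_0)$ for $1\le n\le n_0$. Define $\mathbf p^1$ by changing the first four of these weights:
$$s_n^2(p_n^1-p_n^0)=\begin{cases}-\frac w2(\varepsilon+3\Delta),&n=1,2,\\[2pt]\frac w2(\varepsilon-\Delta),&n=3,4.\end{cases}$$
In both sequences, $p_0^\iota$ takes the remaining mass. By the choice of $w$, all weights are nonnegative and $p_0^\iota\ge1/4$.

Let $\mathcal L^\iota(\theta,\theta')$ be the cost of the coupling that sends $\psi^j_\theta(x)$ to $\psi^j_{\theta'}(x)$ in every ball. We have
$$r_1r_1'+r_2r_2'-2r_3r_3'=2\chi\chi'.$$
By Proposition 4.2, the first three balls contribute to $\mathcal L^1-\mathcal L^0$ the amount
$$2w\Delta\big(\chi^2+\chi'^2-2\chi\chi'\cos^3\tau\big)=\tfrac w2\Delta(3\Theta_1+\Theta_3).$$
Adding the contribution (5.1) of the fourth ball gives
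$$\mathcal L^1-\mathcal L^0=\tfrac{w\varepsilon}2(\Theta_3-\Theta_1)=4w\varepsilon\,\chi\chi'\cos\tau\sin^2\tau.\tag{5.2}$$

By (4.2) and Lemma 5.1, the two squared Wasserstein distances therefore differ by
$$4w\chi\chi'\cos^3\tau\,\Big[\varepsilon\tan^2\tau-(H_{F_1}-H_{F_0})(\tan^3\tau)\Big].$$
This vanishes if $\chi\chi'=0$ or $\tau=0$. If $|\tau|\ge h$, then $4\delta\le|\tan^3\tau|\le\alpha_0$, and it vanishes by Proposition 4.4. This proves part 1.

The tensor $g^\iota$ is the quadratic part of $\mathcal L^\iota$ at the diagonal. So (5.2) gives
$$g^1=g^0+4w\varepsilon\,\chi^2\,df\otimes df,$$
and $d_{g^1}\ge d_{g^0}$.

Both tensors are uniformly comparable to the metric of $\mathcal S$. Hence there is a ball around $\theta_*$, independent of $h$, such that minimizing $g^1$-geodesics between its points stay in $\{\chi=1/2\}$. Choose open subsets $\mathcal U,\mathcal U'$ of this ball with $|f(\theta)-f(\theta')|\ge c$ on $\mathcal U\times\mathcal U'$. For such a pair, and a constant speed minimizing $g^1$-geodesic $\gamma:[0,1]\to\mathcal S$ joining it,
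$$d_{g^1}^2(\theta,\theta')=\int_0^1g^0(\dot\gamma,\dot\gamma)\,dt+w\varepsilon\int_0^1df(\dot\gamma)^2dt\ge d_{g^0}^2(\theta,\theta')+w\varepsilon c^2.$$
The diameters are bounded, so part 2 follows. $\square$

These measures are singular, and mollifying them disturbs the equality of distances. We use the weights $p_n$, $n>n_0$, to deal with this. For a sample of distinct points, put
$$v_n=\Big(s_n^2\big(\phi_n(\theta_i)-\phi_n(\theta_j)\big)^2\Big)_{i<j}\in\mathbb R^{N(N-1)/2}.$$
By (5.1), moving mass $t$ from $p_0$ to $p_n$ adds exactly $tv_n$ to the vector of squared distances, for every $\sigma$.

**Lemma 5.3.**

1. The vectors $v_n$, $n>n_0$, span $\mathbb R^{N(N-1)/2}$.
2. Fix $h$. Mollify the families of Lemma 5.2 at scale $\sigma$, and move a total mass of at most $\beta\le1/4$ from $p_0$ to the weights $p_n$, $n>n_0$. As $\sigma,\beta\to0$, the Wasserstein distances and the intrinsic distances converge to those of Lemma 5.2. The convergence is uniform in the two points and in the choice of weights.

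*Proof.* For $\phi\in\mathbb R^N$ let $v(\phi)=((\phi_i-\phi_j)^2)_{i<j}$. The span of the $v_n$ is closed, so by density of $(\phi_n)_{n>n_0}$ it contains every $v(\phi)$. The vector $v(e_i)+v(e_j)-v(e_i+e_j)$ is twice the basis vector indexed by $(i,j)$. This proves part 1.

We have $W(\mu_F^\sigma,\mu_F)\le\sigma$. For $j\le3$, the maps $\psi^j_\theta$ and $D_\theta\psi^j_\theta\,\eta$, $\|\eta\|\le1$, are linear with bounded norms. So mollification changes the squared distances and the tensor by $O(\sigma)$. Since $s_n\|d\phi_n\|_\infty\le1$, the moved mass changes them by $O(\beta)$. Uniform convergence of uniformly positive tensors implies uniform convergence of their distances. $\square$

### 5.2. Proof of Theorems 2.3 and 2.4

Let $\mathcal K$ be a compact neighborhood of $\operatorname{spt}\chi$ in the chart. Take the points of the coordinate grid $h\mathbb Z^m$ in $\mathcal K$, together with a maximal $h$-separated subset of $\mathcal S\setminus\mathcal K$. This sample is $h$-layered and $Ch$-dense. It has $N\le Ch^{-m}$ points, of which at least $cN$ lie in each of $\mathcal U$ and $\mathcal U'$.

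By Lemma 5.3(1), there is $n_1$ such that the $v_n$ with $n_0<n\le n_1$ span. Let $\beta>0$ be small. In both $\mathbf p^0$ and $\mathbf p^1$, move mass $\beta/(2n_1)$ from $p_0$ to each of these $p_n$. For $\sigma=0$, the two distance matrices remain equal.

For $\sigma>0$, let $e_\sigma$ be the vector of squared distances for $\iota=1$ minus that for $\iota=0$. As $\sigma\to0$ we have $e_\sigma\to0$, so we can write
$$e_\sigma=\sum_{n_0<n\le n_1}t_n(\sigma)v_n\qquad\text{with }t_n(\sigma)\to0.$$
Subtract $t_n(\sigma)$ from $p_n^1$ and adjust $p_0^1$. For small $\sigma>0$ the weights stay nonnegative, and the two distance matrices are now exactly equal. By Lemma 5.1, both families belong to $\mathfrak M(\mathbf L^*)$ and have smooth densities.

By Lemma 5.3(2), we may take $\beta$, and then $\sigma$, so small that the intrinsic distances differ from $d_{g^0}$ and $d_{g^1}$ by at most $\frac14c_1h^4\,\mathbb P(\mathcal U)\mathbb P(\mathcal U')$. Lemma 5.2 then gives a gap of at least $c_1h^4/2$ on $\mathcal U\times\mathcal U'$. It also shows that the mean intrinsic distances under $\mathbb P\otimes\mathbb P$ differ by at least $\frac12c_1h^4\,\mathbb P(\mathcal U)\mathbb P(\mathcal U')$.

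The $\infty$-Gromov–Wasserstein distance is the infimum over couplings of the largest distortion on their support [11, Section 3.2]. It is therefore at least the difference of the mean distances. Replacing $h$ by $h/C$ proves Theorem 2.4.

An estimator based on the distance matrix returns the same output for both submanifolds. Its error is thus at least $ch^4/2$ for one of them. This proves the lower bound in Theorem 2.3. $\square$

### 5.3. Proof of Theorem 2.5(2)

We use Le Cam's method with two mixtures; see [16, Chapter 2].

Since $df\ne0$ on $\operatorname{spt}\chi$, the random sample fails to be $h$-layered with probability at most $CN^2h$. Take $h=cN^{-2}$ with $c$ small. Let $\mathcal G$ be the event that the sample is $h$-layered, that it meets both $\mathcal U$ and $\mathcal U'$, and that the $v_n$ with $n_0<n\le n_1$ span. For large $N$, Lemma 5.3(1) allows us to choose a deterministic $n_1$ such that $\mathcal G$ has probability at least $0.9$.

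Under hypothesis $\iota$, start from $\mathbf p^\iota$. Draw $p_n$, $n_0<n\le n_1$, independently and uniformly from $[0,\beta/n_1]$, adjust $p_0$, and use the family $E^\iota_{\sigma,\mathbf p}$. These weights are independent of the sample. Fix $\beta$ so small that, for all small $\sigma$, the intrinsic distances under hypothesis $\iota$ are within $c_1h^4/4$ of $d_{g^\iota}$.

Condition on a sample in $\mathcal G$. Under hypothesis $\iota$, the vector of squared distances is
$$k^\iota_\sigma+\sum_{n_0<n\le n_1}p_nv_n,$$
where $k_\sigma^\iota$ is deterministic and $k^1_\sigma-k^0_\sigma\to0$ as $\sigma\to0$. Because the $v_n$ span, the sum has a Lebesgue density, and this density does not depend on $\iota$ or $\sigma$. Translations are continuous in $L^1$. Hence the total variation distance $\mathrm{TV}_\sigma$ between the two conditional laws tends to zero.

Choose $i,j$ with $\theta_i\in\mathcal U$ and $\theta_j\in\mathcal U'$. If an estimator has error less than $c_1h^4/4$ under hypothesis $\iota$, then
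$$|\hat d_{ij}-d_{g^\iota}(\theta_i,\theta_j)|<c_1h^4/2.$$
By Lemma 5.2, these conditions for $\iota=0,1$ define disjoint sets of distance matrices. So the two conditional probabilities of an error of at least $c_1h^4/4$ sum to at least $1-\mathrm{TV}_\sigma$.

Integrate over $\mathcal G$ and use dominated convergence. For small $\sigma>0$, the two unconditional probabilities sum to at least $0.8$. Hence for some $\iota$ and some choice of the weights, the error is at least $c_1h^4/4=c'N^{-8}$ with probability at least $1/3$. $\square$

## 6. Conclusion and outlook

For smooth submanifolds, the accuracy $\sqrt h$ obtained in [11] from Wasserstein distances can be improved to $h^4$. When $d\ge2$, no method based on the distance matrix can do better in the worst case. The sampled measures determine the intrinsic metric to every order, so higher-order methods must use more than their pairwise distances. The proof of Proposition 3.3(b) shows that integrals of smooth test functions suffice.

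Three questions remain open.

- The exponents for random samples in Theorem 2.5 do not match. Random samples contain unusually close pairs, which may allow some improvement over $N^{-4/m}$.
- The model of [11] places no bounds on the densities. Ours are smooth but not bounded uniformly in $h$. We do not know the optimal order under uniform bounds on the densities or their derivatives.
- The estimators of Section 3 select a consistent model and are not efficient algorithms. A practical method of order four would be useful.

## Appendix A. Proof of Lemma 3.2

By scaling, assume $\rho=1$. Let $T$ be the Taylor polynomial of $u$ of degree $k-1$ at a point of $D$. Then
$$\|\nabla^j(u-T)\|_\infty\le C\|\nabla^ku\|_\infty\qquad(0\le j<k).$$
Polynomials of degree less than $k$ form a finite-dimensional space. So there is $C'$ with $\|\nabla^jT\|_\infty\le C'\|T\|_\infty$ for all $j\le k$. If $X$ is $1/(2C')$-dense in $D$, convexity of $D$ gives
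$$\|T\|_\infty\le\sup_X|T|+\tfrac12\|T\|_\infty.$$
Hence $\|T\|_\infty\le2\sup_X|u|+C\|\nabla^ku\|_\infty$. Combining these estimates proves the lemma. $\square$
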